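\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{myDef}{Definition}
\newtheorem{assum}{Assumption}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\g{\mathbf{g}}
\def\m{\mathbf{m}}
\def\bu{\mathbf{u}}
\def\ze{\mathbf{0}}
\def\one{\mathbf{1}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\Unif}{Unif}

\title{Dimension-Free Decentralized Nonsmooth Nonconvex\\ Stochastic Optimization without Consensus Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of finding a $(\delta,\epsilon)$-Goldstein stationary point of a nonsmooth
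nonconvex stochastic objective shared by $n$ nodes. Wan, Xue, Bai, Wei, and Song recently proved that
$O(\delta^{-1}\epsilon^{-3})$ stochastic gradients and
$\widetilde O(\gamma^{-1/2}\delta^{-1}\epsilon^{-3})$ gossip rounds suffice, where $\gamma$ is the
spectral gap. The known proofs track the disagreement among the nodes and balance it against a
dimension-dependent smoothness constant. We give a short, self-contained proof in which the nodes never
disagree. When only one node is sampled per iteration, gossip hands every node a multiple of the same
gradient, and a single division recovers that gradient exactly. What remains is a centralized momentum
method, which we analyze with one energy inequality. The resulting communication bound,
$O(\gamma^{-1/2}\log(2n)\,\delta^{-1}\epsilon^{-3})$, is slightly stronger, as it has no logarithm of
the dimension or of the accuracy. We also give a short proof of the general reduction theorem of Wan et
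al., with a sharper bound.
\end{abstract}

\section{Introduction}
In decentralized stochastic optimization (DSO), the $n$ nodes of a network cooperate to solve
\[
\min_{\x\in\R^d} f(\x)=\frac1n\sum_{i=1}^n f_i(\x),\qquad f_i(\x)=\E_{\xi_i}[F_i(\x;\xi_i)].
\]
Node $i$ sees only stochastic gradients of $f_i$ and talks only to its neighbors, through a gossip
matrix with spectral gap $\gamma$. When the objectives are Lipschitz but neither smooth nor convex, the
usual target is a $(\delta,\epsilon)$-Goldstein stationary point \citep{Zhang20}.

\citet{Wan26} showed that this target can be reached with $O(\delta^{-1}\epsilon^{-3})$ samples and
$\widetilde O(\gamma^{-1/2}\delta^{-1}\epsilon^{-3})$ communication rounds, where $\widetilde O$ hides a
logarithm of $nd/(\delta\epsilon)$. Their proof reduces DSO to decentralized online convex optimization
(D-OCO). It bounds the regret and the consensus error of a D-OCO algorithm, and then carries that error
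from the directions to the iterates, the query points, and the gradients. The last step costs a factor
$\sqrt d$, which is offset by additional gossip. We ask how much of this analysis the result needs.

In this paper, we show that the consensus analysis can be dropped altogether. The algorithm of
\citet{Wan26} queries one random node per iteration. So there is nothing to average, and the network only
has to spread one vector $\g$. Suppose that the sampled node starts from $(\g,1)$ and all others start
from zero. After any linear gossip iteration, each node holds $(q\g,q)$ for some scalar $q$ of its own,
and it knows $\g$ \emph{exactly} as soon as $q\neq0$. Chebyshev gossip guarantees this after
$\lceil\gamma^{-1/2}\log_2(4n)\rceil$ rounds. All nodes can therefore run identical copies of one
centralized method.

We prove the centralized guarantee as well. Our method moves against a softly normalized sum $\m$ of past
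gradients. In expectation, it nearly conserves an energy, namely the smoothed objective plus a multiple
of $\sqrt{a^2+\|\m\|^2}$. Hence $\m$ can become large only if the objective decreases, whereas a small
$\m$ certifies stationarity.

Together, these two observations prove the complexity theorem of \citet{Wan26}
(Corollary~\ref{cor:main}). The algorithm is different, but the oracle and the communication model are
the same, and no assumption is added. The argument needs no regret theorem, no error recursion, and no
smoothness constant, and the dimension enters none of its estimates. \citet{Wan26} also prove a reduction
theorem for an arbitrary D-OCO subroutine. Although we do not need it, we recover it in a sharper form
(Theorem~\ref{thm:general}).

\section{Related Work}
We recall the closest results for one machine and for networks, and indicate what we borrow from each.

\subsection{Non-distributed Nonsmooth Nonconvex Stochastic Optimization}
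\citet{Zhang20} obtained the sample complexity $O(\delta^{-1}\epsilon^{-4})$ by querying gradients at a
random point of each step. \citet{Cutkosky23} reached the optimal $O(\delta^{-1}\epsilon^{-3})$ with
their online-to-nonconvex conversion, in which a periodically restarted online learner chooses the steps.
\citet{Lin22} and \citet{KS24} related randomized smoothing \citep{Duchi12} to the Goldstein
subdifferential. Our Lemma~\ref{lem:segment} collects the elementary facts behind these works.

Our centralized method is an instance of the conversion of \citet{Cutkosky23}, except that it returns the
first point of an epoch, as \citet{BK26} do. The energy inequality is the potential argument of online
learning \citep{Abernethy14} applied to a smoothed norm. Smoothed matrix norms have been used within the
conversion by \citet{Jiang26} and \citet{LT26}. The energy itself is the relativistic Hamiltonian,
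studied in optimization by \citet{Franca20}. We claim no new centralized rate.

\subsection{Decentralized Nonsmooth Nonconvex Stochastic Optimization}
The early finite-time bounds of \citet{Lin24} and \citet{SS24} are polynomial in $d$. \citet{Chen26}
brought client sampling and accelerated gossip to the problem. The version of their work discussed by
\citet{Wan26} retains a term $d\delta^{-1}\epsilon^{-1}$. \citet{Wan26} removed this term by using a
shared interpolation weight and the D-OCO algorithm AD-FTRL \citep{Wan24}. The current version of
\citet{Chen26} also states bounds without polynomial dependence on $d$, and it allows mini-batches. Both
analyses combine approximate consensus, a decentralized regret bound, and the
$O(\sqrt d/\delta)$-smoothness of the smoothed objectives.

Our communication step is built from classical tools. Dividing by a gossiped weight is the push-sum idea
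of \citet{Kempe03}. The positivity of a Chebyshev polynomial of the gossip matrix is the argument by
which \citet{CFM94} bound the diameter of a graph. For convex problems, \citet{Scaman17} use Chebyshev
gossip, and also run centralized methods over a spanning tree. Our contribution is to observe that client
sampling makes push-sum exact within the communication budget of \citet{Wan26}, and to build the proof on
this fact.

\section{Preliminaries}
This section fixes the model and states the one lemma on smoothing that we need.

\subsection{Problem Setup}
The nodes $[n]=\{1,\dots,n\}$ are the vertices of an undirected graph. In one communication round, every
node $i$ obtains $\sum_lP_{il}\z_l$, where $\z_l$ is a local variable of node $l$. Norms of vectors are
Euclidean.

\begin{assum}\label{as:p}
The matrix $P$ is symmetric and doubly stochastic, and $P_{il}=0$ unless $i$ and $l$ are equal or
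adjacent. Its second largest singular value is $1-\gamma$, with $\gamma\in(0,1]$.
\end{assum}
\begin{assum}\label{as:low}
The initial gap $\Delta_f=f(\ze)-\inf f$ is finite.
\end{assum}
\begin{assum}\label{as:lip}
Every $f_i$ is $L$-Lipschitz, where $L>0$.
\end{assum}
\begin{assum}\label{as:oracle}
There is $G>0$ such that, for every $i$ and almost every $\x$, the oracle of node $i$ satisfies
$\E_{\xi_i}[\nabla F_i(\x;\xi_i)]=\nabla f_i(\x)$ and $\E_{\xi_i}\|\nabla F_i(\x;\xi_i)\|^2\le G^2$.
\end{assum}

\noindent\textbf{Remark.} These conditions follow from those of \citet{Wan26}, who also take $P$ positive
semidefinite and each $F_i(\cdot;\xi_i)$ Lipschitz. As in their work, the nodes know the problem
parameters, compute with real numbers, and share a random seed.

\smallskip
Let $\partial f$ be the Clarke subdifferential \citep{Clarke90}. The Goldstein subdifferential
$\partial_\delta f(\x)$ is the convex hull of $\bigcup_{\|\y-\x\|\le\delta}\partial f(\y)$
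\citep{Goldstein77}. It is compact and convex, and it contains $\nabla f(\y)$ whenever
$\|\y-\x\|\le\delta$ and $f$ is differentiable at $\y$.

\begin{myDef}
Write $\|\nabla f(\x)\|_\delta$ for the distance from $\ze$ to $\partial_\delta f(\x)$. The point $\x$ is
$(\delta,\epsilon)$-Goldstein stationary if this distance is at most $\epsilon$.
\end{myDef}

\subsection{Randomized Smoothing}
Throughout, $r=\delta/2$, the vector $\bu$ is uniform on the unit ball, and $s$ is uniform on $[0,1]$ and
independent of $\bu$. For an $L$-Lipschitz function $f$ and $\x,\Delta\in\R^d$, define
\[
f_r(\x)=\E[f(\x+r\bu)],\qquad \mu_f(\x,\Delta)=\E[\nabla f(\x+s\Delta+r\bu)].
\]
The point $\x+s\Delta+r\bu$ has a density, so the gradient exists almost surely by Rademacher's theorem.
Clearly $\mu_f$ is linear in $f$, and $\inf f\le f_r\le f+Lr$. For the global objective, this gives
\begin{equation}\label{eq:gap}
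f_r(\ze)-f_r(\x)\le\Delta_f+Lr\qquad\text{for all }\x.
\end{equation}

\begin{lem}\label{lem:segment}
Let $f$ be Lipschitz. Then (i) $\langle\mu_f(\x,\Delta),\Delta\rangle=f_r(\x+\Delta)-f_r(\x)$; and (ii)
$\mu_f(\x,\Delta)\in\partial_\delta f(\y)$ whenever the segment from $\x$ to $\x+\Delta$ lies within
distance $r$ of $\y$.
\end{lem}

\section{Our Conversion without Consensus Error}
We describe the algorithm first and then derive its complexity. The proofs not given here are in the
appendix.

\subsection{Detailed Procedure}
Consider first a single machine that can query every oracle. It runs $K$ epochs of $T$ steps and keeps
the sum $\m$ of the gradients seen in the current epoch. Its step is $-D\m/\phi(\m)$, where
\begin{equation}\label{eq:param}
D=\frac rT,\qquad a=G\sqrt T,\qquad \phi(\m)=\sqrt{a^2+\|\m\|^2}.
\end{equation}
Each step has length at most $D$, so an epoch stays within distance $r$ of its first point. The next
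gradient comes from a random oracle, queried at a perturbed random point of the step.

On a network, every node stores its own copy of $\x$ and $\m$, and the sampled node broadcasts its
gradient. The copies start equal and receive the same updates, so they remain equal. For this reason the
variables in Algorithm~\ref{alg:main} carry no node index. All random draws are independent.

\begin{algorithm}[ht]
\caption{Restarted Momentum with Broadcast (run by every node)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $T$, and $\delta$, with $D$ and $\phi$ as in \eqref{eq:param}
\STATE Set $\x_T^0=\ze$
\FOR{$k=1,\dots,K$}
\STATE Set $\x_0^k=\x_T^{k-1}$ and $\m_0^k=\ze$
\FOR{$t=1,\dots,T$}
\STATE Set $\Delta_t^k=-D\,\m_{t-1}^k/\phi(\m_{t-1}^k)$ and $\x_t^k=\x_{t-1}^k+\Delta_t^k$
\STATE Draw a shared index $j\sim\Unif([n])$
\STATE Node $j$ draws $s,\bu,\xi_j$ and broadcasts
$\g_t^k=\nabla F_j(\x_{t-1}^k+s\Delta_t^k+r\bu;\xi_j)$
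\STATE Set $\m_t^k=\m_{t-1}^k+\g_t^k$
\ENDFOR
\ENDFOR
\RETURN $\hat\x=\x_0^k$ for a shared $k\sim\Unif([K])$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
We begin with the optimization guarantee, which does not involve the network.

\begin{thm}\label{thm:opt}
Under Assumptions~\ref{as:low}--\ref{as:oracle}, for all $\delta>0$ and all integers $K,T\ge1$,
Algorithm~\ref{alg:main} satisfies
\[
\E\|\nabla f(\hat\x)\|_\delta\le\frac{5G}{2\sqrt T}+\frac{2\Delta_f+L\delta}{\delta K}.
\]
\end{thm}

Broadcast is not a primitive of the model, so we must implement it with gossip steps.
Algorithm~\ref{alg:bc} does so in $R$ rounds.

\begin{algorithm}[ht]
\caption{Exact Broadcast by Gossip (run by every node $i$)}\label{alg:bc}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a number of rounds $R$, and a vector $\g$ known only to node $j$
\STATE Set $\z_i^0=(\g,1)\in\R^{d+1}$ if $i=j$, and $\z_i^0=\ze$ otherwise
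\STATE Set $\z_i^1=(1+\gamma)\sum_lP_{il}\z_l^0$
\FOR{$\tau=1,\dots,R-1$}
\STATE Set $\z_i^{\tau+1}=2(1+\gamma)\sum_lP_{il}\z_l^\tau-\z_i^{\tau-1}$
\ENDFOR
\RETURN the first $d$ coordinates of $\z_i^R$ divided by its last coordinate
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:bc}
Under Assumption~\ref{as:p}, let $R=\lceil\gamma^{-1/2}\log_2(4n)\rceil$. Then at every node the divisor
in Algorithm~\ref{alg:bc} is at least $1$, and the output is exactly $\g$.
\end{prop}

\noindent\textbf{Remark.} The nodes communicate only through multiplication by $P$, without routing or a
spanning tree. If messages must lie in $\R^d$, the last coordinate can be gossiped separately, which
doubles the number of rounds.

\smallskip
The complexity theorem of \citet{Wan26} now follows.

\begin{cor}\label{cor:main}
Under Assumptions~\ref{as:p}--\ref{as:oracle}, let $\delta,\epsilon\in(0,1]$. Run
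Algorithm~\ref{alg:main}, broadcasting by Algorithm~\ref{alg:bc}, with
\[
T=\left\lceil\frac{25G^2}{\epsilon^2}\right\rceil,\qquad
K=\left\lceil\frac{4\Delta_f+2L\delta}{\delta\epsilon}\right\rceil,\qquad
R=\left\lceil\frac{\log_2(4n)}{\sqrt\gamma}\right\rceil.
\]
Then all nodes return the same point $\hat\x$, and $\E\|\nabla f(\hat\x)\|_\delta\le\epsilon$. The network
uses $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients in total and
$O(\gamma^{-1/2}\log(2n)\,\delta^{-1}\epsilon^{-3})$ communication rounds. The implied constants depend
only on $G$, $L$, and $\Delta_f$.
\end{cor}
\begin{proof}
By Proposition~\ref{prop:bc}, every broadcast is exact. So Theorem~\ref{thm:opt} applies, and each of its
two terms is at most $\epsilon/2$. An iteration costs one query and $R$ rounds, and there are
$KT\le(1+4\Delta_f+2L)(1+25G^2)\,\delta^{-1}\epsilon^{-3}$ iterations.
\end{proof}

\noindent\textbf{Remark.} None of $T$, $K$, and $R$ exceeds its counterpart in Corollary~1 of
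\citet{Wan26}, and our $R$ does not depend on $d$, $\delta$, or $\epsilon$. Moreover, every node holds the
output, so no final averaging is needed.

\smallskip
This completes the main result. We next turn to the general conversion of \citet{Wan26}, called D-ONC, in
which the nodes may disagree. Number its iterations $t=1,\dots,KT$, and let $I_k$ be the $k$th block of
$T$ iterations. A D-OCO algorithm, restarted in each block, gives node $i$ a direction $\Delta_{t,i}$ of
norm at most $D=\delta/(2T)$. Then a shared weight $s_t\sim\Unif[0,1]$ is drawn. Starting from
$\x_{0,i}=\ze$, node $i$ sets
\[
\x_{t,i}=\x_{t-1,i}+\Delta_{t,i},\qquad \w_{t,i}=\x_{t-1,i}+s_t\Delta_{t,i}.
\]
A uniformly random node $j$ computes $\g_t=\nabla F_j(\w_{t,j}+r\bu;\xi_j)$ with fresh $\bu$ and $\xi_j$.
It reports the loss $n\langle\g_t,\cdot\rangle$ to the D-OCO algorithm, and the other nodes report zero.
The output $\bar\w$ is $\bar\w^k=\frac1{nT}\sum_{t\in I_k}\sum_i\w_{t,i}$ for a uniform $k\in[K]$.

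Write $\bar\Delta_t$ and $\bar\x_t$ for the averages over the nodes. Let $\mathcal R_T$ bound the expected
regret against the ball of radius $D$, and let $\mathcal C_{T,K}$ bound the expected consensus error. That
is, for all $i$, $k$, and $t$,
\begin{equation}\label{eq:RC}
n\,\E\bigg[\sum_{t\in I_k}\langle\g_t,\Delta_{t,i}\rangle+D\Big\|\sum_{t\in I_k}\g_t\Big\|\bigg]
\le\mathcal R_T,\qquad
\E\|\Delta_{t,i}-\bar\Delta_t\|\le\mathcal C_{T,K}.
\end{equation}
For this result alone we use a standard smoothness bound \citep[Proposition~2.3]{Lin22}: there is a
numerical constant $c$ such that $f_r$ has a $(c\sqrt dL/r)$-Lipschitz gradient whenever $f$ is
$L$-Lipschitz.

\begin{thm}\label{thm:general}
Under Assumptions~\ref{as:low}--\ref{as:oracle} and \eqref{eq:RC}, for every $\delta>0$, D-ONC satisfies
\[
\E\|\nabla f(\bar\w)\|_\delta\le\frac{\mathcal R_T}{nDT}+\frac G{\sqrt T}
+\frac{2\Delta_f+L\delta}{\delta K}+\frac{2L\,\mathcal C_{T,K}}D
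+\frac{c\sqrt dL(KT+1)\,\mathcal C_{T,K}}\delta.
\]
\end{thm}

\noindent\textbf{Remark.} This implies Theorem~1 of \citet{Wan26}, which has $2L\delta$ instead of
$L\delta$ in the third term and $K+1$ instead of $2$ in the fourth. The factor $K+1$ disappears because we
compare local and global function values once, at the end of the run, and not in every epoch. We do not
reanalyze their subroutine AD-FTRL, since our step rule with Algorithm~\ref{alg:bc} replaces it. Indeed,
this rule has $\mathcal C_{T,K}=0$, and summing \eqref{eq:kinetic} below gives
$\mathcal R_T=\frac32nDG\sqrt T$. Both values improve on their Proposition~1.

\section{Conclusion and Future Work}
With one sampled node per iteration, gossip can deliver each gradient exactly. The dimension-free
complexity of nonsmooth nonconvex DSO then follows from a Chebyshev estimate and an energy inequality, and
the only logarithm left in the communication bound is that of $n$. The exactness relies on having a single
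sender per broadcast, so we have not treated the parallel mini-batch guarantees of \citet{Chen26}. We also
leave open whether the communication bound is optimal.

\appendix

\section{Proof of Theorem~\ref{thm:opt}}
Fix an epoch and drop its superscript. Let $\E_t$ denote expectation given everything that precedes the
draws of iteration $t$, so that $\x_{t-1}$ and $\Delta_t$ are fixed. The sampled node is uniform and the
query point has a density. Hence Assumption~\ref{as:oracle} gives
\[
\mu_t:=\E_t[\g_t]=\mu_f(\x_{t-1},\Delta_t),\qquad \E_t\|\g_t\|^2\le G^2.
\]
The martingale differences $\g_t-\mu_t$ are orthogonal, so
\begin{equation}\label{eq:noise}
\E\Big\|\sum_{t=1}^T(\g_t-\mu_t)\Big\|\le\Big(\sum_{t=1}^T\E\|\g_t-\mu_t\|^2\Big)^{1/2}\le G\sqrt T.
\end{equation}
The epoch stays within distance $TD=r$ of $\x_0$. By Lemma~\ref{lem:segment}(ii), every $\mu_t$ lies in
the convex set $\partial_\delta f(\x_0)$, and so does their average. Therefore
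\begin{equation}\label{eq:cert}
T\,\E\|\nabla f(\x_0)\|_\delta\le\E\Big\|\sum_{t=1}^T\mu_t\Big\|\le\E\|\m_T\|+G\sqrt T.
\end{equation}

It remains to bound $\m_T$. By the concavity of the square root and $\phi\ge a$,
\begin{equation}\label{eq:kinetic}
D\phi(\m_t)-D\phi(\m_{t-1})
\le D\,\frac{2\langle\m_{t-1},\g_t\rangle+\|\g_t\|^2}{2\phi(\m_{t-1})}
\le-\langle\g_t,\Delta_t\rangle+\frac{D\|\g_t\|^2}{2a}.
\end{equation}
By Lemma~\ref{lem:segment}(i), $\E_t\langle\g_t,\Delta_t\rangle=f_r(\x_t)-f_r(\x_{t-1})$. Thus the energy
$f_r(\x_t)+D\phi(\m_t)$ grows in expectation by at most $DG^2/(2a)$ per step. Since
$\phi(\m_0)=a=G\sqrt T$ and $\|\m_T\|\le\phi(\m_T)$, we get
\[
\E\|\m_T\|\le\frac32G\sqrt T+\frac{\E[f_r(\x_0)-f_r(\x_T)]}D.
\]
Insert this into \eqref{eq:cert}, divide by $T$, and average over the epochs. The function values
telescope because $\x_0^k=\x_T^{k-1}$. With \eqref{eq:gap} and $TD=r=\delta/2$, this yields
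\[
\E\|\nabla f(\hat\x)\|_\delta\le\frac{5G}{2\sqrt T}+\frac{\E[f_r(\ze)-f_r(\x_T^K)]}{rK}
\le\frac{5G}{2\sqrt T}+\frac{2\Delta_f+L\delta}{\delta K}.\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:segment}}
By Rademacher's and Fubini's theorems, for almost every $\bu$, the Lipschitz function
$s\mapsto f(\x+s\Delta+r\bu)$ has derivative $\langle\nabla f(\x+s\Delta+r\bu),\Delta\rangle$ at almost
every $s\in[0,1]$. Integrating over $s$ and then over $\bu$ gives (i). In (ii), the point
$\x+s\Delta+r\bu$ is within distance $2r=\delta$ of $\y$. The gradient there lies almost surely in the
closed convex set $\partial_\delta f(\y)$, and hence so does its mean.\hfill$\square$

\section{Proof of Proposition~\ref{prop:bc}}
The Chebyshev polynomials are defined by $p_0(y)=1$, $p_1(y)=y$, and
$p_{\tau+1}(y)=2yp_\tau(y)-p_{\tau-1}(y)$. Algorithm~\ref{alg:bc} follows this recursion, so
\[
\z_i^R=Q_{ij}\cdot(\g,1),\qquad\text{where }Q=p_R\big((1+\gamma)P\big).
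\]
It suffices to show that $Q_{ij}\ge1$. The identities $p_R(\cos\theta)=\cos R\theta$ and
$p_R(\cosh\theta)=\cosh R\theta$ give $|p_R|\le1$ on $[-1,1]$ and
$p_R(y)\ge\frac12(y+\sqrt{y^2-1})^R$ for $y\ge1$. The all-ones vector $\one$ is therefore an eigenvector of
the symmetric matrix $Q$ with eigenvalue
\[
\lambda=p_R(1+\gamma)\ge\tfrac12(1+\sqrt\gamma)^R\ge\tfrac12\,2^{R\sqrt\gamma}\ge2n,
\]
where we used $1+y\ge2^y$ on $[0,1]$. On $\one^\perp$, the eigenvalues of $(1+\gamma)P$ have modulus at
most $(1+\gamma)(1-\gamma)\le1$, so those of $Q$ have modulus at most $1$. Hence
$Q-\frac\lambda n\one\one^\top$ has spectral norm at most $1$, and
$Q_{ij}\ge\lambda/n-1\ge1$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:general}}
This appendix is not used for Corollary~\ref{cor:main}. Write $N=KT$, $C=\mathcal C_{T,K}$, and
$H=c\sqrt dL/r$. Summing the consensus errors of the directions gives $\E\|\x_{t,i}-\bar\x_t\|\le tC$.
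Put
\[
\mu_{t,i}=\mu_{f_i}(\x_{t-1,i},\Delta_{t,i}),\qquad \mu_t=\frac1n\sum_{i=1}^n\mu_{t,i},\qquad
\nu_t=\mu_f(\bar\x_{t-1},\bar\Delta_t).
\]
Given the past and the directions of iteration $t$, the vector $\g_t$ has mean $\mu_t$ and second moment
at most $G^2$. So \eqref{eq:noise} holds on each block. Differentiating under the expectation gives
$\mu_{f_i}(\x,\Delta)=\E_s[\nabla(f_i)_r(\x+s\Delta)]$, and the smoothness bound then yields
\[
\E\|\mu_t-\nu_t\|\le\frac Hn\sum_{i=1}^n
\E\big[\|\x_{t-1,i}-\bar\x_{t-1}\|+\|\Delta_{t,i}-\bar\Delta_t\|\big]\le HtC.
\]
In block $k$, the polygonal path of the averaged iterates has length at most $r$, and $\bar\w^k$ is the
average of the points $\bar\x_{t-1}+s_t\bar\Delta_t$ on it. The whole path thus lies within distance $r$
of $\bar\w^k$. By Lemma~\ref{lem:segment}(ii), $\nu_t\in\partial_\delta f(\bar\w^k)$ for $t\in I_k$.
Arguing as in \eqref{eq:cert} and summing over the blocks, we obtain
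\begin{equation}\label{eq:cert2}
N\,\E\|\nabla f(\bar\w)\|_\delta\le\sum_{k=1}^K\E\Big\|\sum_{t\in I_k}\g_t\Big\|+KG\sqrt T
+\frac{HCN(N+1)}2.
\end{equation}

Now let $\Phi_t=\frac1n\sum_i(f_i)_r(\x_{t,i})$. By Lemma~\ref{lem:segment}(i) and
$\|\mu_{t,i}\|\le L$,
\[
\E[\Phi_t-\Phi_{t-1}]=\frac1n\sum_{i=1}^n\E\langle\mu_{t,i},\Delta_{t,i}\rangle
\le\E\langle\g_t,\bar\Delta_t\rangle+LC.
\]
Each $(f_i)_r$ is $L$-Lipschitz, so $\E[\Phi_N]\ge\E[f_r(\bar\x_N)]-LNC$. Since $\Phi_0=f_r(\ze)$,
\eqref{eq:gap} gives $\E[\Phi_0-\Phi_N]\le\Delta_f+Lr+LNC$. Averaging the regret bound in \eqref{eq:RC}
over $i$ and summing over $k$, we conclude that
\[
D\sum_{k=1}^K\E\Big\|\sum_{t\in I_k}\g_t\Big\|
\le\frac{K\mathcal R_T}n-\sum_{t=1}^N\E\langle\g_t,\bar\Delta_t\rangle
\le\frac{K\mathcal R_T}n+\Delta_f+Lr+2LNC.
\]
Substitute this into \eqref{eq:cert2} and divide by $N$. The theorem follows from $DN=rK$ and
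$r=\delta/2$.\hfill$\square$

\end{document}
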